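\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Regret Bound of Q-Soft-Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum-likelihood quantum state tomography asks for the minimizer of an average of logarithmic losses over the $D$-by-$D$ density matrices.
These losses have unbounded gradients.
Lin, Hsu, and Li showed that the online algorithm Q-Soft-Bayes nevertheless has regret at most $2\sqrt{TD\log D}+\log D$ after $T$ rounds, by means of a reverse Jensen inequality and the quantum relative entropy.
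In this paper, we give a half-page proof whose only tools are $1+x\leq e^x$ and the Golden-Thompson inequality.
The proof needs no extra assumption and gives the slightly better bound $2\sqrt{TD\log D}$.
\end{abstract}

\section{Introduction} \label{sec_intro}

In quantum state tomography (QST), one measures many copies of a quantum state and reconstructs the state from the outcomes.
A common choice of reconstruction is the maximum-likelihood (ML) estimate \cite{Hradil1997}.
It solves a convex problem, but the gradient of the objective may blow up near the boundary of the feasible set, so the textbook guarantees for stochastic gradient methods are unavailable.

Lin, Hsu, and Li \cite{Lin2020} overcame this obstacle with Q-Soft-Bayes, a matrix version of the Soft-Bayes algorithm of Orseau, Lattimore, and Legg \cite{Orseau2017}.
Their main theorem bounds its regret by $2\sqrt{TD\log D}+\log D$, where $D$ is the dimension and $T$ is the number of rounds.
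Consequently, $O((D\log D)/\varepsilon^2)$ iterations, each reading one data point, bring the expected optimization error of ML QST below $\varepsilon$.

This paper gives a simpler proof of that theorem.
The unbounded gradients are handled by the observation that
\begin{equation}
e^{H}-I \leq e^{\tr H} H \quad \text{for every positive semi-definite } H , \label{eq_key}
\end{equation}
which is checked in one line.
We take $H$ to be the amount that the algorithm adds to its exponent in one round.
The left-hand side of \eqref{eq_key} is then a multiple of the negative gradient.
The factor $e^{\tr H}$ may be huge, but the logarithm in the loss turns it into $\tr H$.
As a result, the regret in each round is at most an affine function of $H$, and the usual potential argument for exponential weights bounds the sum.
The result is stated in Section \ref{sec_main}, and Appendix \ref{app_main} contains the entire proof.

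\subsection{Related work} \label{sec_related}

The closest works are \cite{Lin2020}, which contains the only earlier proof of the theorem that we know of, and \cite{Orseau2017}, whose analysis of the commutative case that proof follows.
We borrow from both.
The use of the Golden-Thompson inequality to control the total weight of Q-Soft-Bayes is from \cite{Lin2020}; for matrix exponential weights, it goes back to Tsuda, R\"{a}tsch, and Warmuth \cite{Tsuda2005}.
The parametrization by $\eta/(1-\eta)$ and the idea of bounding the largest increment of the log-weights by the sum of all increments are from \cite{Orseau2017}.
Our per-round bound has the same shape as their reverse Jensen inequality (see Section \ref{sec_jensen}).
Concluding with a bound on the eigenvalues of the last log-weight matrix is standard, and is also done by Lin, Cheng, and Li \cite{Lin2021} for a batch method.
Our contribution is the short route through \eqref{eq_key}.

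Later works study other algorithms.
Orseau and Hutter \cite{Orseau2021} analyze a commutative variant of Soft-Bayes with adaptive learning rates.
Tsai, Cheng, and Li \cite{Tsai2022} use self-concordance and relative smoothness to show that mirror descent with the log-determinant has regret at most $2\sqrt{TD\log T}+D\log T+2$ when $T>D$.
Neither result gives the theorem considered here.
Li and Tseng \cite{Li2026} provide a recent overview, including costlier algorithms whose regret is logarithmic in $T$.

\subsection{Notations}

All matrices are complex and of size $D$-by-$D$.
We assume $D\geq 2$, since the regret is zero when $D=1$.
For Hermitian $A$ and $B$, the relation $A\leq B$ means that $B-A$ is positive semi-definite.
The set of density matrices is $\mathcal{D}\coloneqq\{\rho : \rho\geq 0,\ \tr\rho=1\}$.
Note that $A\leq B$ implies $\tr(A\rho)\leq\tr(B\rho)$ for $\rho\in\mathcal{D}$.
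Exponentials and logarithms are natural, and act on a Hermitian matrix through its eigenvalues.

\section{Preliminaries}

\subsection{Maximum-Likelihood Quantum State Tomography}

The data of a QST experiment are non-zero matrices $M_1,\ldots,M_N\geq 0$, where $\tr(M_n\rho)$ is the probability that the state $\rho$ assigns to the $n$-th observed outcome.
An ML estimate $\hat\rho$ is a minimizer over $\mathcal{D}$ of the convex function
\[
f(\rho)\coloneqq-\frac1N\sum_{n=1}^N\log\tr(M_n\rho).
\]

\subsection{Online Quantum State Tomography}

In the online version of the problem, a learner picks $\rho_t\in\mathcal{D}$ in round $t$, then sees a non-zero matrix $A_t\geq0$ and pays $-\log\tr(A_t\rho_t)$.
The matrix $A_t$ is otherwise arbitrary, and may depend on $\rho_1,\ldots,\rho_t$.
The regret after $T$ rounds is
\[
R_T\coloneqq\max_{\rho\in\mathcal{D}}\sum_{t=1}^T\log\frac{\tr(A_t\rho)}{\tr(A_t\rho_t)},
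\]
with $\log0=-\infty$.
For diagonal matrices, this is Cover's online portfolio selection \cite{Cover1991}.

\subsection{Q-Soft-Bayes}

Given a learning rate $\eta\in(0,1)$, Q-Soft-Bayes \cite{Lin2020} starts from $W_1=I/D$ and sets
\begin{equation}
\rho_t=\frac{W_t}{\tr W_t},\qquad
G_t=(1-\eta)I+\frac{\eta A_t}{\tr(A_t\rho_t)},\qquad
W_{t+1}=e^{\log W_t+\log G_t}. \label{eq_qsb}
\end{equation}
By induction, $W_t$ and $G_t$ are positive definite and $\tr(A_t\rho_t)>0$, so the recursion is well defined.

\subsection{Golden-Thompson Inequality}

We quote a single result from the literature \cite{Golden1965,Thompson1965}: for all Hermitian $A$ and $B$,
\begin{equation}
\tr e^{A+B}\leq\tr\left(e^Ae^B\right). \label{eq_gt}
\end{equation}
It serves only to deal with non-commutativity.
For commuting matrices it is an identity, so in the case of Soft-Bayes our proof quotes nothing.

\section{Guarantees for Q-Soft-Bayes} \label{sec_main}

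\subsection{Regret Bound}

The following theorem, proved in Appendix \ref{app_main}, is the main theorem of \cite{Lin2020} with the additive term $\log D$ removed.

\begin{theorem} \label{thm_main}
Let $\eta\in(0,1)$ and $\beta\coloneqq\eta/(1-\eta)$.
For every $T\geq1$ and all non-zero $A_1,\ldots,A_T\geq0$, Q-Soft-Bayes satisfies
\[
R_T\leq\beta TD+\frac{\log D}{\beta}.
\]
In particular, $R_T\leq2\sqrt{TD\log D}$ when $\beta=\sqrt{(\log D)/(TD)}$, that is, when
\begin{equation}
\eta=\frac{\sqrt{\log D}}{\sqrt{DT}+\sqrt{\log D}}. \label{eq_rate}
\end{equation}
\end{theorem}

\begin{remark}
The rate \eqref{eq_rate} is the one chosen at the end of the proof in \cite{Lin2020}.
The statement there has $\sqrt{DT}$ in the numerator, which must be a misprint.
To see this, let $D=2$ and let $A_t$ alternate between $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$.
Then $\rho_{t+1}=(1-\eta)\rho_t+\eta A_t$, so $\tr(A_{t+1}\rho_{t+1})\leq1-\eta$.
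Comparing with $\rho=I/2$ gives $R_T\geq-(T-1)\log(2(1-\eta))$, which is of order $T\log T$ for the printed rate.
\end{remark}

\subsection{Optimization Error}

Stochastic Q-Soft-Bayes runs \eqref{eq_qsb} with $A_t=M_{n_t}$, where the indices $n_t$ are independent and uniform on $\{1,\ldots,N\}$.
It returns $\overline\rho_T\coloneqq(\rho_1+\cdots+\rho_T)/T$.
As in \cite{Lin2020}, its guarantee follows by online-to-batch conversion \cite{CesaBianchi2004}; Appendix \ref{app_otb} gives the details.

\begin{proposition} \label{prop_otb}
With the learning rate \eqref{eq_rate}, Stochastic Q-Soft-Bayes satisfies
\[
\mathsf{E}\left[f(\overline\rho_T)\right]-f(\hat\rho)\leq2\sqrt{\frac{D\log D}{T}}.
\]
\end{proposition}

Hence any $T\geq4(D\log D)/\varepsilon^2$ gives an expected optimization error of at most $\varepsilon$.

\section{Discussions}

\subsection{What Has Been Simplified?}

The proof in \cite{Lin2020} has three parts.\footnote{It also replaces $A_t/\tr(A_t\rho_t)$ by $A_t/\tr(A_tW_t)$ before invoking the update rule, although the rule involves the former. This step can be deleted, and we compare with the proof so shortened.}
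The first shows that $\tr W_t\leq1$ by the Golden-Thompson inequality.
We keep this computation, which is the line \eqref{eq_potential} below.
The second is the reverse Jensen inequality, which handles the unbounded gradients.
Its proof is omitted in \cite{Lin2020} and rests on an appendix of \cite{Orseau2017}.
We use the one-line inequality \eqref{eq_key} instead.
The third rewrites a telescoped sum as a combination of three quantum relative entropies, and then uses their non-negativity and a bound on the relative entropy to $I/D$.
We use instead that real numbers with $\sum_{d=1}^De^{u_d}\leq D$ have maximum at most $\log D$ and sum at most zero.

\subsection{Connection with the Reverse Jensen Inequality} \label{sec_jensen}

Although we do not need the reverse Jensen inequality, it also follows from \eqref{eq_key}.
Let $X\geq0$, $\rho\in\mathcal{D}$, and $H=\log(I+\beta X)$.
Since $1/\beta=(1-\eta)/\eta$, inequality \eqref{eq_key} and $\log y\leq y-1$ give
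\[
\log\tr(X\rho)\leq\tr H+\frac{\tr(H\rho)}{\eta}+\log(1-\eta)-1.
\]
Moreover, $\log(1-\eta)-1\leq\eta^{-1}\log(1-\eta)$, as this is a rearrangement of $\log(1+\beta)\leq\beta$.
Therefore,
\[
\log\tr(X\rho)\leq\tr\log(I+\beta X)+\frac1\eta\tr\bigl(\rho\log((1-\eta)I+\eta X)\bigr),
\]
which is the lemma used in \cite{Lin2020}.
Its coefficient $1/\eta=1/\beta+1$ accounts for the extra $\log D$ in the earlier bound.

\appendix

\section{Proof of Theorem \ref{thm_main}} \label{app_main}

Every eigenvalue $h$ of a matrix $H\geq0$ lies in $[0,\tr H]$, so
$e^h-1=e^h(1-e^{-h})\leq e^{\tr H}h$.
This proves \eqref{eq_key}.

Define
\[
H_t\coloneqq\log\left(I+\frac{\beta A_t}{\tr(A_t\rho_t)}\right)\geq0,\qquad
S_t\coloneqq H_1+\cdots+H_t,\qquad S_0\coloneqq0,
\]
and fix $\rho\in\mathcal{D}$.
By \eqref{eq_key} and $y\leq e^{y-1}$,
\begin{equation}
\frac{\tr(A_t\rho)}{\tr(A_t\rho_t)}
=\frac{\tr\left((e^{H_t}-I)\rho\right)}{\beta}
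\leq e^{\tr H_t}\,\frac{\tr(H_t\rho)}{\beta}
\leq e^{\tr H_t+\tr(H_t\rho)/\beta-1}. \label{eq_round}
\end{equation}

Since $\log G_t=H_t+\log(1-\eta)I$, the update \eqref{eq_qsb} gives $\rho_t=e^{S_{t-1}}/\tr e^{S_{t-1}}$.
By the Golden-Thompson inequality \eqref{eq_gt},
\begin{equation}
\frac{\tr e^{S_t}}{\tr e^{S_{t-1}}}\leq\tr\left(\rho_te^{H_t}\right)=1+\beta\leq e^\beta. \label{eq_potential}
\end{equation}
Thus $\tr e^{S_T}\leq De^{\beta T}$; that is, the eigenvalues $u_1,\ldots,u_D$ of $S_T-\beta TI$ satisfy $\sum_de^{u_d}\leq D$.
It follows that $\sum_du_d\leq\sum_d(e^{u_d}-1)\leq0$ and $\max_du_d\leq\log D$, so
\[
\tr S_T\leq\beta TD,\qquad \tr(S_T\rho)\leq\beta T+\log D.
\]

Taking logarithms in \eqref{eq_round} and summing over $t$, we conclude that
\[
\sum_{t=1}^T\log\frac{\tr(A_t\rho)}{\tr(A_t\rho_t)}
\leq\tr S_T+\frac{\tr(S_T\rho)}{\beta}-T
\leq\beta TD+\frac{\log D}{\beta}.
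\]
As $\rho\in\mathcal{D}$ was arbitrary, the theorem follows. \qed

\section{Proof of Proposition \ref{prop_otb}} \label{app_otb}

The iterate $\rho_t$ is determined by $n_1,\ldots,n_{t-1}$ and is therefore independent of $n_t$.
Hence $\mathsf{E}[-\log\tr(A_t\rho_t)]=\mathsf{E}[f(\rho_t)]$ and $\mathsf{E}[-\log\tr(A_t\hat\rho)]=f(\hat\rho)$.
Both are finite, because $\rho_t$ takes finitely many positive definite values and $f(\hat\rho)\leq f(I/D)$.
By the convexity of $f$,
\[
\mathsf{E}\left[f(\overline\rho_T)\right]-f(\hat\rho)
\leq\frac1T\sum_{t=1}^T\mathsf{E}\left[f(\rho_t)-f(\hat\rho)\right]
=\frac1T\,\mathsf{E}\left[\sum_{t=1}^T\log\frac{\tr(A_t\hat\rho)}{\tr(A_t\rho_t)}\right].
\]
Theorem \ref{thm_main} bounds the last sum by $2\sqrt{TD\log D}$ for every realization of the indices. \qed

\end{document}
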